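# Exact SDP Verification of Neural Networks Requires Exponentially Many Non-Convex Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming (SDP) relaxation for ReLU network verification can be tightened sequentially by cuts derived from non-convex constraints, but the number of cuts needed to close its gap has been unknown. We show that this number is $2^{\Theta(N)}$ in the worst case for networks with $N$ neurons. The lower bound is unconditional and holds for one hidden layer with weights in $\{0,\pm1\}$. It allows arbitrary directions, infinitely fine secant partitions, polynomial cuts of any fixed degree, and unrestricted reuse of earlier cuts. It persists when each cut is generated from linearly many exact non-convex constraints and linearly many levels of the sum-of-squares hierarchy. A stretched-exponential bound holds for branch-and-cut methods whose degree grows as a power of $N$. For deep networks, the gap that survives is a constant.

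**Index Terms:** neural networks, robustness, semidefinite programming, disjunctive programming, proof complexity

## I. Introduction

Certifying a ReLU network is a non-convex problem, and both its linear programming and SDP relaxations can be loose [2]–[4]. A common remedy is to add valid inequalities, such as multi-neuron cuts [5] or products of linear constraints [6]. Ma and Sojoudi [1], building on the disjunctive cuts of Saxena, Bonami and Lee [7], proposed to restore the discarded constraint $\tilde X\preceq\tilde x\tilde x^\top$ one direction at a time through secant approximations. Their framework raises two questions: which directions should be used, and how many cuts are needed?

Existing hardness results do not answer them. Verification is NP-hard [8], but a single exact non-convex cut can itself perform an NP-hard computation (Proposition 2). Gap results for fixed families of cuts [3], [9] do not cover cuts tailored to the instance. In proof complexity, exponential bounds that allow derived inequalities to be reused are known for linear cuts [10], [11]. They were recently obtained for the semidefinite Lovász–Schrijver system [12], where only linear inequalities may be multiplied. The cuts of [1] are quadratic in the network variables. For general reasoning with such inequalities, the bounds we know of concern static, tree-like or bounded-rank proofs [13]–[15].

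This paper makes three contributions:

- A tight $2^{\Theta(N)}$ bound on the number of cuts, for every rule of choosing directions;
- A $2^{\Omega(N^{1/30})}$ lower bound for branch-and-cut methods that use arbitrary polynomials of degree up to $cN^{1/30}$;
- Deep networks with output identically $-1$ on which this many cuts do not improve the interval-arithmetic bound $+1$.

The proof combines Grigoriev's sum-of-squares lower bounds [16], the switching method [18], [19], and polynomial anti-concentration [20]. Its main idea is to randomize the magnitudes of the neurons at two scales. This turns every polynomial cut into a shallow decision tree, and it leaves enough freedom to satisfy the non-convex constraints exactly.

### A. Notations

For a polynomial $R$, $\|R\|_1$ is the sum of the absolute values of its coefficients. The support of a monomial is the set of indices of its variables. For a set $\pi$, we write $y_\pi=\prod_{i\in\pi}y_i$. Logarithms are to base 2.

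## II. Problem Statement

Consider a network with input $x\in[0,1]^{n_0}$ and hidden neurons $z_j=\mathrm{ReLU}(p_j)$, $j=1,\dots,N$, where $p_j$ is affine in the previous layer. The objective $f$ is affine in the last layer, and $f^*$ is its maximum over the input box. Let $\tilde x=(x,z)$.

### A. SDP Relaxation

For each coordinate $v$ of $\tilde x$, let $[l_v,u_v]$ be the bounds given by interval arithmetic. The network is described by the inequalities $g\ge0$ for $g$ in the set $\mathcal G_0$ consisting of
$$z_j,\quad z_j-p_j,\quad \pm z_j(z_j-p_j),\quad v-l_v,\quad u_v-v,\quad (v-l_v)(u_v-v).$$

A feasible point of the SDP of [2] is a linear functional $L$ on quadratic polynomials in $\tilde x$ that satisfies $L(1)=1$ and is nonnegative on $\mathcal G_0$ and on squares. In this notation, the non-convex constraint of [1] along an affine form $\phi$ is
$$\operatorname{Var}_L(\phi)\triangleq L(\phi^2)-L(\phi)^2\le0. \tag{1}$$

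We allow stronger relaxations. Let $d\ge2$ and $r\ge1$, and let $\mathcal G$ be a set of polynomials of degree at most $d$. A linear functional $L$ on polynomials of degree at most $2r+d^2$ is *feasible for $\mathcal G$* if $L(1)=1$ and
$$L(P^2g_1\cdots g_s)\ge0\quad\text{whenever }\deg P\le r,\ \ 0\le s\le d,\ \ g_i\in\mathcal G. \tag{2}$$

### B. Sequential Certificates

A *$(d,r)$-certificate* starts from $\mathcal G=\mathcal G_0$. Each step adds a polynomial $q$ of degree at most $d$, with arbitrary real coefficients, in one of three ways.

1. **Cut.** Choose $r$ affine forms. Add any $q$ such that $L(q)\ge0$ for every feasible $L$ that satisfies (1) for all of them.
2. **Inference.** Choose at most $d$ members of $\mathcal G$. Add any $q$ that is nonnegative at every real point where they all are.
3. **Branch.** Choose any $q$, and continue separately with $\mathcal G\cup\{q\}$ and $\mathcal G\cup\{-q\}$.

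The certificate proves $f\le\beta$ if every final set contains $\beta-f$.

This model includes the algorithm of [1]. There, the range of $L(\phi)$ is divided into intervals, and $L(\phi^2)$ is bounded by a secant on each one. A point satisfying (1) satisfies the secant inequality of the interval containing $L(\phi)$. Hence every cut that is valid for the secant disjunction is a cut step, however fine the partition. If $m$ such cuts bring the SDP value down to $\beta$, then $f\le\beta$ has an unbranched $(2,1)$-certificate with $m+1$ steps.

## III. Sufficiency of Non-Convex Cuts

We first record the upper bounds, which use standard arguments. The second part below is Balas's sequential convexification [21].

**Proposition 1.** *For every network, $f\le f^*$ has a $(2,n_0)$-certificate with one step, and an unbranched $(2,1)$-certificate with $2^N-1$ steps.*

*Proof.* If $\operatorname{Var}_L(p_j)=0$, positive semidefiniteness gives
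$$L(z_j^2)=L(z_jp_j)=L(z_j)L(p_j)\le L(z_j)^2.$$
Thus $\operatorname{Var}_L(z_j)=0$ and $L(z_j)=\mathrm{ReLU}(L(p_j))$. Imposing (1) on all inputs and proceeding layer by layer proves the first claim.

For the second, let $\zeta_{j,0}=z_j$ and $\zeta_{j,1}=z_j-p_j$. For a binary string $\sigma$ of length at most $N$, define
$$q_\sigma=f^*-f+\lambda\sum_{j\le|\sigma|}\zeta_{j,\sigma_j}.$$
Suppose $|\sigma|=N$, and consider the polytope defined by the linear members of $\mathcal G_0$. Each vertex either makes the sum positive or is a true evaluation of the network. So $q_\sigma\ge0$ on this polytope for large $\lambda$.

If $|\sigma|=j-1$, then (1) along $p_j$ forces $L(\zeta_{j,0})=0$ or $L(\zeta_{j,1})=0$. Hence $q_\sigma$ follows from $q_{\sigma0}$ and $q_{\sigma1}$ by one cut. The empty string gives $f^*-f$. ∎

The next observation uses the geometric weights of Pardalos and Vavasis [22].

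**Proposition 2.** *Add variables $s_j\in[0,1]$ with $s_j^2=s_j$, $z_j\le\lambda s_j$ and $z_j-p_j\le\lambda(1-s_j)$, for large $\lambda$. In this mixed-integer formulation, $f\le f^*$ follows from one cut along one direction.*

*Proof.* Take $\phi=\sum_j2^js_j$. Products of the bounds on $s_i$ and $s_j$ give $|\operatorname{Cov}_L(s_i,s_j)|\le\operatorname{Var}_L(s_j)$. If $j$ were the largest index with positive variance, then $\operatorname{Cov}_L(\phi,s_j)>0$, contradicting (1). Hence every $L(s_j)$ is 0 or 1, and $L(\tilde x)$ is a true evaluation. ∎

Computational hardness alone therefore gives no bound on the number of steps. A lower bound must use the structure of the formulation in Section II.

## IV. Deficiency of Sequential Cuts

### A. Networks from Set Systems

A *system* has items $1,\dots,M$ and two families of nonempty sets of items, called *groups* and *clauses*. Each item lies in one or two groups. Distinct items *conflict*, written $i\sim j$, if they share a group. A set without conflicts is *independent*. We require that no independent set meets every clause.

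The associated network has inputs $x_0,\dots,x_M\in[0,1]$ and objective
$$f=x_0-\sum_{C}\mathrm{ReLU}\Big(x_0-\sum_{i\in C}x_i\Big)-\sum_{i<j,\ i\sim j}\big(x_i-\mathrm{ReLU}(x_i-x_j)\big), \tag{3}$$
where $C$ ranges over the clauses. The linear terms are carried by neurons $\mathrm{ReLU}(x_i)=x_i$. There is one hidden layer, and all weights lie in $\{0,\pm1\}$.

**Lemma 1.** *The network (3) has $f^*=0$.*

*Proof.* Each term of the last sum equals $\min(x_i,x_j)$. Order the items by value, breaking ties by index. The items that exceed all items in conflict with them form an independent set, which misses some clause $C$. Every $i\in C$ is then the smaller member of a conflicting pair, so the last sum is at least $\sum_{i\in C}x_i$. Together with the term for $C$, this gives $f\le0$. Equality holds at $x=0$. ∎

We also allow further layers that read only $f$, and write $F=\psi(f)$ for the final output. Without such layers, $\psi$ is the identity.

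Fix $\epsilon\in(0,1)$. Define an affine map $\Psi$ from $(x_1,\dots,x_M)$ to the network variables as follows:

- $x_0=\epsilon/8$, and each carrying neuron equals its input;
- each clause neuron equals $0$, and the neuron of a pair $i<j$ equals $x_i$;
- the further layers take the values determined by $f=\epsilon/8$.

Then $F\circ\Psi\equiv\psi(\epsilon/8)$. If $x\in[0,1]^M$ has independent support, $\Psi(x)$ satisfies all of $\mathcal G_0$ except possibly the *clause inequalities*
$$\sum_{i\in C}x_i\ge\epsilon/8. \tag{4}$$
From now on, polynomials in $\tilde x$ are regarded as polynomials in $x_1,\dots,x_M$ through $\Psi$.

### B. Restrictions and Trees

A *restriction* is an independent set $\rho$. An item or set of items is *compatible* with a set $S$ if their union is independent. An item outside $\rho$ that is compatible with $\rho$ is *free*.

Let $y$ range over the indicator vectors of independent sets containing $\rho$, and identify polynomials in $y$ with functions on these vectors. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that:

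- **(P1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[P^2]\ge0$ for $\deg P\le D/2$;
- **(P2)** $\tilde{\mathbb E}[P\sum_{i\in\Gamma}y_i]=\tilde{\mathbb E}[P]$ for every group $\Gamma$ and $\deg P\le D-1$;
- **(P3)** if $|\pi|\le D/2$ and $\tilde{\mathbb E}[y_\pi]>0$, then every clause has an item compatible with $\rho\cup\pi$.

A *tree* has sets of free items as its nodes, with root $\emptyset$. An inner node $\pi$ *queries* a group not met by $\rho\cup\pi$. Its children are the sets $\pi\cup\{i\}$, where $i$ lies in that group and is compatible with $\rho\cup\pi$. Distinct leaves satisfy $y_\pi y_{\pi'}=0$. If the depth plus $\deg P$ is at most $D$, then (P2) gives
$$\tilde{\mathbb E}[P]=\sum_{\text{leaves }\pi}\tilde{\mathbb E}[y_\pi P]. \tag{5}$$

At a node $\pi$, set $a_i^\pi=\epsilon$ for $i\in\pi$ and $a_i^\pi=1$ otherwise. The *weight* of a monomial $c_\alpha x^\alpha$ is $|c_\alpha|(a^\pi)^\alpha$. Monomials with zero coefficient are included.

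A tree *resolves* a polynomial if the following holds at every leaf $\pi$. Among the monomials whose support is compatible with $\rho\cup\pi$, one of maximum weight has its support inside $\rho\cup\pi$.

A tree *absorbs* a matrix $\Phi$ with columns $\Phi_1,\dots,\Phi_M$ if, at every leaf $\pi$, each item $i\notin\rho\cup\pi$ compatible with $\rho\cup\pi$ satisfies
$$\Phi_i=\sum_{j\in\rho\cup\pi}c_{ij}\,a_j^\pi\,\Phi_j\quad\text{with }|c_{ij}|\le1. \tag{6}$$

For $b\ge2$, a system is *$(d,r,k,D,b)$-hard* if some distribution on restrictions has these properties:

- **(H1)** Every restriction in its support has a pseudo-expectation of degree $D$ and at most $b$ free items per group.
- **(H2)** For every $\epsilon\in(0,1)$, each fixed polynomial of degree at most $d$ is resolved by a tree of depth at most $3k$ with probability at least $1-2^{-k}$. Each fixed $r\times M$ matrix is absorbed by such a tree with the same probability bound.

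### C. Spurious Points

Set
$$\epsilon=(d\,b^kM)^{-C_0d}, \tag{7}$$
where $C_0$ is a large absolute constant. Let $a_i=1$ for $i\in\rho$ and $a_i=\epsilon$ otherwise. We use points of the form
$$x_i(y)=a_i\,y_i\,\big(\omega_i+\theta_i(y)\big). \tag{8}$$
Here $\omega\in[\frac14,\frac12]^M$, and each *correction* $\theta_i$ is a linear form with coefficients in $[-\epsilon,\epsilon]$.

**Lemma 2.** *Let $\rho$ have at most $b$ free items per group. Suppose that at most $2^k$ polynomials of degree at most $d$ are resolved by trees of depth at most $3k$. Then there are $\omega$ and numbers $A_{g,\pi}$ such that, for each of these polynomials $g$, each leaf $\pi$ of its tree, and all corrections,*
$$y_\pi\,g(x(y))=A_{g,\pi}\,y_\pi\,(1+R(y)) \tag{9}$$
*for some $R$ with $\deg R\le2d$ and $\|R\|_1\le\frac12$.*

*Proof.* Fix $g=\sum c_\alpha x^\alpha$ and $\pi$, and assume $y_\pi=1$. Monomials whose support is incompatible with $\rho\cup\pi$ vanish. Let $W$ be the maximum weight of the others. If $W=0$, take $A_{g,\pi}=0$ and $R=0$. Otherwise, take $A_{g,\pi}=A(\omega)$, where
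$$A(\omega)=\sum_{\operatorname{supp}\alpha\subseteq\rho\cup\pi}c_\alpha a^\alpha\omega^\alpha .$$
Since the tree resolves $g$, the largest coefficient of $A$ has absolute value $W$.

Every other compatible monomial contains a free item outside $\pi$, so $|c_\alpha|a^\alpha\le\epsilon W$. Also $\|\omega_i+\theta_i\|_1\le1$, and the corrections change each $\omega^\alpha$ by at most $dM\epsilon$ in this norm. Therefore $g(x(y))$ equals $A(\omega)$ plus a polynomial of degree at most $2d$ and norm at most
$$(M+1)^d\,dM\epsilon W. \tag{10}$$

Now draw $\omega$ uniformly. Expand $A$ in products of orthonormal Legendre polynomials. There are at most $(M+1)^d$ such products, with coefficients of size $2^{O(d)}$. Hence $W\le(C_1M)^d\|A\|_{L^2}$ for an absolute constant $C_1$.

The Carbery–Wright inequality [20, Theorem 8] states that a nonzero polynomial $A$ of degree at most $d$ satisfies
$$\Pr\big[|A|\le\eta\|A\|_{L^2}\big]\le C_2\,d\,\eta^{1/d}$$
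under any log-concave probability density, with $C_2$ absolute. There are at most $2^kb^{3k}\le b^{4k}$ pairs $(g,\pi)$. With $\eta=(2C_2db^{4k})^{-d}$, some $\omega$ gives $|A(\omega)|\ge\eta W/(C_1M)^d$ for all of them. By (7), this is at least twice (10). ∎

### D. Survival of the Relaxation Gap

**Proposition 3.** *Let the system be $(d,r,k,D,b)$-hard, with $\epsilon$ as in (7). Suppose that $F\le\beta$ has a $(d,r)$-certificate with $m$ steps and $\ell$ final sets, where*
$$2m+|\mathcal G_0|<2^k,\qquad 3k(\log\ell+d+2)+4r+2d^2\le D/2. \tag{11}$$
*Then $\beta\ge\psi(\epsilon/8)$.*

*Proof.* List all polynomials of the certificate, including $\mathcal G_0$. For each cut, also list the $r\times M$ matrix of the linear parts of its affine forms. The list has fewer than $2^k$ entries, so by (H2) a single $\rho$ provides trees for all of them. Fix $\tilde{\mathbb E}$ by (H1) and $\omega$ by Lemma 2.

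By (11), every expression below has degree at most $D/2$. We use two consequences of (P1) for a $\{0,1\}$-valued polynomial $e$. First, $\tilde{\mathbb E}[eP^2]=\tilde{\mathbb E}[(eP)^2]\ge0$. Second, if $\tilde{\mathbb E}[e]=0$, then $\tilde{\mathbb E}[eP]=0$ by the Cauchy–Schwarz inequality.

Let $\tau$ be a set of free items with $\tilde{\mathbb E}[y_\tau]>0$. Call $g$ *safe* if $\tilde{\mathbb E}[y_\tau y_\pi]=0$ for every leaf $\pi$ with $A_{g,\pi}<0$. Enlarging $\tau$ preserves safety. Starting from $\tau=\emptyset$, we follow a path through the certificate and keep every member of $\mathcal G$ safe. The size of $\tau$ will never exceed $3k\log\ell$.

*Initial inequalities.* Let $g\in\mathcal G_0$ and $A_{g,\pi}<0$, and take $\theta=0$. By (9), $g(x(y))<0$ whenever $y_\pi=1$. Hence $g$ is a clause inequality. If $\tilde{\mathbb E}[y_\pi]>0$, then (P3) provides such a $y$ with $y_i=1$ for an item $i$ of the clause. Then $x_i(y)\ge\epsilon/4$ and (4) holds, a contradiction. So $g$ is safe.

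*Cuts.* Suppose that the new polynomial $q$ is unsafe. It has a leaf $\pi'$ with $A_{q,\pi'}<0$ and $\tilde{\mathbb E}[y_\tau y_{\pi'}]>0$. Let $\Phi$ be the matrix of this step. By (5), its tree has a leaf $\pi''$ such that $e=y_\tau y_{\pi'}y_{\pi''}$ satisfies $\tilde{\mathbb E}[e]>0$.

Using the coefficients (6) at $\pi''$, set
$$\theta_j=-\epsilon\sum_ic_{ij}\,\omega_iy_i\quad\text{for }j\in\rho\cup\pi'',$$
and set the other corrections to zero. Whenever $y_{\pi''}=1$,
$$\Phi x(y)=\sum_{j\in\rho\cup\pi''}a_j\omega_j\Phi_j,$$
which is constant. Consequently, the functional
$$L(P)=\tilde{\mathbb E}[e\,P(x(y))]\,/\,\tilde{\mathbb E}[e]$$
satisfies (1) for all $r$ forms.

To verify (2), apply (5) to the trees of $g_1,\dots,g_s$, and then apply (9):
$$\tilde{\mathbb E}[eP^2g_1\cdots g_s]=\sum_{\pi_1,\dots,\pi_s}\Big(\prod_jA_{g_j,\pi_j}\Big)\,\tilde{\mathbb E}\Big[eP^2\prod_jy_{\pi_j}(1+R_j)\Big].$$
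Because $\|R_j\|_1\le1$, each $1+R_j$ is a nonnegative combination of the $\{0,1\}$-valued polynomials $1$, $y_S$ and $1-y_S$ with $|S|\le2d$. So every expectation on the right is nonnegative. If some $A_{g_j,\pi_j}$ is negative, that expectation is zero because $g_j$ is safe. Thus $L$ is feasible.

Finally, $0\le\tilde{\mathbb E}[ey_S]\le\tilde{\mathbb E}[e]$ for $|S|\le2d$, so (9) gives $L(q)\le A_{q,\pi'}/2<0$. This contradicts the validity of the cut.

*Inferences.* If $q$ is unsafe, choose $\pi'$ as above. By (5), there are leaves $\pi_j$ of the premises with $\tilde{\mathbb E}[y_\tau y_{\pi'}\prod_jy_{\pi_j}]>0$. Their numbers $A_{g_j,\pi_j}$ are nonnegative by safety. Take $\theta=0$ and a vector $y$ at which this product equals 1. The point $\Psi(x(y))$ satisfies the premises and violates $q\ge0$, a contradiction.

*Branches.* We use the halving argument of Ben-Sasson and Wigderson [23]. Use the same tree for $q$ and $-q$, so that $A_{-q,\pi}=-A_{q,\pi}$. Assume that the side of $q$ has no more final sets than the other side.

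If some leaf has $A_{q,\pi}>0$ and $\tilde{\mathbb E}[y_\tau y_\pi]>0$, add $\pi$ to $\tau$ and follow $q$. It is now safe, because distinct leaves are incompatible. Otherwise $-q$ is already safe, and we follow it. The first case occurs at most $\log\ell$ times, which gives the bound on $|\tau|$.

At the end of the path, the constant polynomial $\beta-\psi(\epsilon/8)$ is safe. By (5) and (9), it is nonnegative. ∎

## V. Construction of Hard Networks

### A. A Switching Lemma

We obtain (H2) from Razborov's encoding proof of Håstad's switching lemma [18], [19]. The order of the terms must be allowed to change along the tree, so we give the argument in full.

A *rule* consists of a family of sets of at most $d$ items, called *terms*, and a linear order on this family for each set $\pi$. The empty set is a term. The rule does not depend on $\rho$.

Given $\rho$, the rule builds a tree in rounds. At a node $\pi$, take the first term $B$ compatible with $\rho\cup\pi$, and let $\sigma=B\setminus(\rho\cup\pi)$. If $\sigma$ is empty, stop. Otherwise, query the groups that meet $\sigma$ in a fixed order, skipping those already met, and start a new round. Call the tree *long* if the sets $\sigma$ along some path have total size at least $k$. A tree that is not long has depth less than $2k$.

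Two rules are needed.

- For a polynomial, order the supports of its monomials by decreasing maximum weight. The resulting tree resolves the polynomial.
- For a matrix with $r\le d$ rows, take the sets of items with linearly independent columns. Order them by decreasing size, and then by the decreasing volume spanned by the vectors $a_j^\pi\Phi_j$.

The second tree absorbs $\Phi$. Indeed, let $B$ be the term at a leaf, and let $i$ be as in (6). Then $B\cup\{i\}$ is compatible with $\rho\cup\pi$, so $\Phi_i$ lies in the span of the columns of $B$. Exchanging $j\in B$ for $i$ multiplies the volume by $|c_{ij}|$, so $|c_{ij}|\le1$.

**Lemma 3.** *Fix a rule, and consider the restrictions $\rho$ that have a long tree and at most $b$ free items per group. Each can be encoded injectively by a restriction $\rho'\supset\rho$ with $|\rho'|=|\rho|+k$, together with one of at most $(2db^2)^k$ labels.*

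*Proof.* Follow a long path until the total size first reaches $k$. Write $\pi_j,B_j,\sigma_j$ for the data of rounds $j=1,\dots,J$, and shrink $\sigma_J$ so that the total is exactly $k$.

No group meeting $\sigma_j$ is met by $\rho\cup\pi_j$. For $j<J$, every such group is met by $\pi_{j+1}$. Hence the $\sigma_j$ are disjoint, and each set
$$S_j=\rho\cup\pi_j\cup\sigma_j\cup\dots\cup\sigma_J$$
is independent. Let $\rho'=S_1$.

Suppose that the decoder knows $S_j$ and $\pi_j$, as it does for $j=1$. In the order for $\pi_j$, the term $B_j$ is the first one compatible with $S_j$, since all earlier terms are incompatible with $\rho\cup\pi_j$. The label identifies $\sigma_j$ within $B_j$ by one position and one end-of-round bit per item.

For $j<J$, the label also gives the answers to the queries of this round. Each answer is compatible with the known set $S_j\setminus\sigma_j$, so it has at most $b$ possibilities. This determines $\pi_{j+1}$ and $S_{j+1}$. There are at most $2k$ answers in total. At the end, $\rho=\rho'\setminus\bigcup_j\sigma_j$. ∎

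### B. Two Hard Systems

We use Grigoriev's degree lower bounds [16] in their dual form; see also [17]. There is a constant $c_0>0$ such that each unsatisfiable Boolean system below admits a linear functional on polynomials of degree at most $D$. The functional maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the equations, including the Boolean ones.

- **(G1)** For infinitely many $n$, a system of $O(n)$ parity equations in $\xi\in\{0,1\}^n$, each involving $O(1)$ variables, with $D=c_0n$.
- **(G2)** For every large odd $\nu$, the perfect matching equations of the complete graph on $\nu$ vertices, with $D=c_0\nu$. These are $\sum_{e\ni v}y_e=1$ for each vertex $v$, and $y_ey_{e'}=0$ for adjacent edges.

The first construction is the standard substitution of parities, attributed to Alekhnovich and Razborov in [24].

**Lemma 4.** *For fixed $d$ and infinitely many $n$, there is a $(d,r,k,c_0n,2)$-hard system with $k,r,M,N=\Theta(n)$ that satisfies the second condition of (11) for $\ell=1$.*

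*Proof.* Let $k=\lfloor c_0n/(12(d+2))\rfloor$ and $p=1/(65d)$. Choose $\kappa$, depending only on $d$, such that $(1-(1-p)^\kappa)^n\ge2^{-k}$ for large $n$.

Replace each variable of (G1) by the parity of a block of $\kappa$ bits. Each bit gives a group of two items, one for each of its values. For each equation and each violating assignment of its bits, the opposite values form a clause. Every independent set extends to an assignment of all bits, and therefore misses a clause.

Independently, leave each bit free with probability $p$, and otherwise put a uniformly random value of it in $\rho$. Let $\mathcal E$ be the event that every block has a free bit. Then $\Pr[\mathcal E]\ge2^{-k}$, and we use the distribution conditioned on $\mathcal E$.

For (H1), set all but one free bit in each block to zero. Choose the remaining bit so that the parity of block $v$ equals $\xi_v$. Each $y_i$ becomes affine in $\xi$, so the functional of (G1) induces one satisfying (P1) and (P2). If a clause has no item compatible with $\rho\cup\pi$, then $y_\pi$ is nonzero only where the corresponding equation fails. This gives (P3).

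For (H2), it suffices to bound the unconditioned failure probabilities by $4^{-k}$. For polynomials, Lemma 3 gives the bound
$$(8d)^k\Big(\frac{2p}{1-p}\Big)^k\le4^{-k}.$$

For matrices we argue directly, since $r$ exceeds $d$. Take $r=\lfloor c'n\rfloor$, with $c'>0$ so small that
$$\sum_{j\le r}\binom Mj\le1.9^k\qquad\text{and}\qquad 8r+4d^2\le c_0n/2 .$$
The latter inequality gives the second condition of (11).

For a set $B$ of at most $r$ items, let $Z_B=\{\sum_{j\in B}c_j\Phi_j:|c_j|\le1\}$. Call a bit *exceptional for $B$* if one of its two columns lies outside $Z_B$. Consider the event that some $B$ has more than $3k$ exceptional bits although all columns of $\rho$ lie in $Z_B$. Its probability is at most
$$1.9^k\Big(\frac{1+p}{2}\Big)^{3k}\le4^{-k}.$$
Outside this event, let $B\subseteq\rho$ be a maximum-volume basis among the columns of $\rho$. All columns of $\rho$ lie in $Z_B$, so $B$ has at most $3k$ exceptional bits. Querying the free ones absorbs $\Phi$. ∎

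The second construction uses random matchings, as in lower bounds for the parity principle [25]. For odd $n$, the *odd clique system* has the edges of the complete graph on $n$ vertices as its items. The edges at each vertex form both a group and a clause. Independent sets are matchings, and none meets every clause. Its network has $N=\Theta(n^3)$.

**Lemma 5.** *Let $\nu$ be the largest odd integer at most $n^{1/5}$, and let $k=\lfloor\sqrt{c_0\nu}/6\rfloor$.* *For large $n$, the odd clique system is $(k,k,k,c_0\nu,\nu)$-hard and satisfies the second condition of (11) for $\ell\le2^k$.*

*Proof.* Let $\rho$ be a uniformly random matching that leaves $\nu$ vertices uncovered. Then (G2) gives (P1) and (P2). Property (P3) follows from (P2), because every clause is a group.

Let $T_j$ be the number of matchings that leave $j$ vertices uncovered. For odd $j$ with $3\le j\le\nu$,
$$\frac{T_{j-2}}{T_j}=\frac{j(j-1)}{n-j+2}\le\frac{\nu^2}{n-\nu}.$$
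By Lemma 3, either rule gives a long tree with probability at most
$$\Big(\frac{2k\nu^4}{n-\nu}\Big)^k\le2^{-k}.$$
Finally, the degree expression in (11) is at most $8k^2+10k\le18k^2\le c_0\nu/2$. ∎

### C. The Number of Cuts

We can now prove the main theorem.

**Theorem 1.** *There are families of one-hidden-layer networks with $N\to\infty$ neurons, at most $N$ inputs, weights in $\{0,\pm1\}$, and $f^*=0$ with the following properties.*

*(a) For each $d\ge2$, there are a family and constants $c,C>0$ such that every unbranched $(d,\lfloor cN\rfloor)$-certificate of $f\le2^{-CN}$ has more than $2^{cN}$ steps.*

*(b) There is an absolute constant $c>0$ such that, for the odd clique networks and $K=\lfloor cN^{1/30}\rfloor$, every $(K,K)$-certificate of $f\le2^{-N}$ has more than $2^K$ steps. Branching is unrestricted.*

*Proof.* Use the networks (3) of Lemmas 4 and 5. They have $f^*=0$ by Lemma 1. Since $|\mathcal G_0|=O(N)$, a certificate of the stated kind with $m\le2^{k-2}$ steps satisfies (11) for large $N$. By Proposition 3, it proves no bound below $\epsilon/8$.

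In (a), $k,r=\Theta(N)$ and $\log(1/\epsilon)=O(N)$. In (b), $k=\Theta(N^{1/30})$ and $\log(1/\epsilon)=O(k^2\log N)=o(N)$. Both claims follow by choosing the constants. ∎

With Proposition 1, part (a) shows that the worst-case number of non-convex cuts is $2^{\Theta(N)}$. It also shows how much depends on the number of directions per step. With $N$ directions these networks need one step, while with $cN$ directions they need exponentially many.

The gap in Theorem 1 is small, but depth makes it constant.

**Corollary 1.** *In both parts of Theorem 1, the networks can be replaced by deep networks with weights and biases in $\{0,\pm1,\pm2\}$ and output $F\equiv-1$ on the input box. After adjusting $c$, the lower bounds hold for certificates of $F\le\beta$, for every $\beta<1$.*

*Proof.* Append the neurons
$$h_0=\mathrm{ReLU}(f),\qquad h_{j+1}=\mathrm{ReLU}\big(1-\mathrm{ReLU}(1-2h_j)\big)=\min(1,2h_j).$$
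Set $F=2h_J-1$ with $J=\lceil\log(8/\epsilon)\rceil$. This adds $O(N)$ neurons. Lemma 1 gives $F\equiv-1$, whereas $\psi(\epsilon/8)=1$. Apply Proposition 3 as before. ∎

Interval arithmetic already gives $F\le1$ for these networks. Certificates below the stated lengths therefore make no progress at all.

## VI. Conclusion

This paper determines, up to the constant in the exponent, how many non-convex cuts are needed to make the SDP relaxation of a ReLU network exact. The exponential cost is not caused by the eigenvector rule or the secant approximation of [1]. It remains with optimal directions, exact non-convex constraints, and much stronger relaxations at every step.

Two limitations remain. First, the gap is exponentially small relative to the product of the layer norms, also in Corollary 1. The argument does not give an exponential bound when this ratio is constant. Second, the result concerns the continuous formulation of [1], [2], and it is not a lower bound for Boolean proof systems. With binary activation variables, Proposition 2 shows that any lower bound must also charge for the number of intervals in each disjunction.
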